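# HOW WELL THE CHOICE OF CONSTRAINT CAN CONDITION THE ACTIVE SETS OF THE GOLDFARB–IDNANI DUAL METHOD

Claude

*Autonomous unpublished manuscript*

Goldfarb and Idnani suggested that their dual method can avoid nearly dependent active sets through its choice of entering constraint, and they recommended the most violated one. We determine, in exact arithmetic, how much this choice can achieve. Let the constraints be normalized in the metric of the Hessian. Assume that some point within distance $D$ of the unconstrained minimum has all slacks at least $\rho$, and that only constraints violated by more than a tolerance $\delta$ may enter. Put $\kappa=D^2/(\rho\delta)$, where $4\delta\le\rho\le D/32$.

Under the most violated rule, the inverse of the method's triangular factor always has norm $O(\kappa^{3/2})$, whatever the size of the problem. No rule has a smaller worst-case order: on a problem with $O(\kappa)$ variables, every admissible solution path attains $\Omega(\kappa^{3/2})$. The lowest index rule has the larger worst-case order $\kappa D/\delta$, and no rule is worse. For $\rho=D/32$, the standard primal method with the same tolerance can reach $2^{\Omega(\sqrt\kappa)}$.

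*Key words*: Positive Definite Quadratic Programming, Dual Algorithms, Selection Rules, Near Degeneracy, Lower Bounds.

## 1. Introduction

Our subject is the dual method of Goldfarb and Idnani [8] for the problem

$$\text{minimize}\quad f(x)=a^Tx+\tfrac12x^TGx, \tag{1.1a}$$
$$\text{subject to}\quad s(x)\equiv C^Tx-b\ge0, \tag{1.1b}$$

where $G=LL^T$ is positive definite of order $n$ and $C$ has columns $n_1,\dots,n_m$. The method maintains the triangular factor $R$ of $L^{-1}N$, where $N$ holds the active normals. Its dual directions come from solving systems with $R$.

Section 8 of [8] argues informally that a dual method has more control over the conditioning of $N$ than a primal method, because it chooses which constraint to add. The most violated constraint is recommended there for this purpose. In Section 6 of [8], on the other hand, the first pass of a two-pass scheme adds the violated constraint of lowest index. We ask how well the recommended rule controls $\|R^{-1}\|$, and whether another rule could do better.

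A tolerance keeps each new diagonal element of $R$ away from zero. By itself this gives only a bound exponential in the size of the active set, since a triangular matrix can be nearly singular without a small diagonal element (Kahan [10]). The true behavior is much better. Take the tolerance $\delta$, the distance $D$, the margin $\rho$ and $\kappa=D^2/(\rho\delta)$ as defined in Section 2. For $4\delta\le\rho\le D/32$ and large $\kappa$, we obtain the following worst-case orders over problems of all sizes.

| Choice among the constraints violated by more than $\delta$ | Largest norm of $R^{-1}$ | For fixed $D$ and $\rho$ |
|---|---|---|
| Best choice, with full knowledge of the problem | $\Theta(\kappa^{3/2})$ | $\Theta(\delta^{-3/2})$ |
| Most violated | $\Theta(\kappa^{3/2})$ | $\Theta(\delta^{-3/2})$ |
| Lowest index, or worst choice | $\Theta(\kappa D/\delta)$ | $\Theta(\delta^{-2})$ |

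Thus the recommendation in [8] is optimal in the worst case, up to a constant factor.

Earlier work addresses related questions. Exact linear independence of the active sets is proved in [8] and revisited by Schmelzer and Stoll [12]. Powell [11] examined the method when $G$ is ill-conditioned. Arnström and Axehill [1] compute the effect of errors and tolerances on iteration counts for a given parametric family. De Loera, Haddock and Rademacher [4] and Disser and Mosis [5] give exponential iteration counts for particular rules in the related method of Wolfe. Bach et al. [2] give such counts for all rules in convex maximization. We know of no earlier bound on $\|R^{-1}\|$ for the method of [8] that is polynomial in $\kappa$, and of no lower bound on it valid for all rules.

Section 2 fixes the notation and Section 3 proves the upper bounds. The main example is built in Sections 4 and 5. Section 6 treats the lowest index rule and gives a badly conditioned path with only logarithmically many variables. Section 7 concerns primal methods, and Section 8 discusses the scope of the results.

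## 2. The dual method with a tolerance and preliminaries

The method is invariant under the substitution $x\mapsto L^T(x+G^{-1}a)$. We therefore take $G=I$ and $a=0$. We also scale the constraints so that $|n_i|=1$, where $|\cdot|$ is the Euclidean norm. In the original variables this means $n_i^TG^{-1}n_i=1$. The upper bounds use only $|n_i|\le1$.

Let $N_A$ be the matrix of normals indexed by $A$. As in [8], $(x,A)$ is an *S-pair* if $N_A$ has full column rank, $s_i(x)=0$ for $i\in A$, and $x=Cu$ for a multiplier vector $u\ge0$ that vanishes outside $A$.

A *major iteration* starts from an S-pair and a violated constraint $p$. It writes

$$n_p=N_Ar+z,\qquad N_A^Tz=0, \tag{2.1}$$

and moves, for increasing $t\ge0$, along

$$x\leftarrow x+tz,\qquad u_A\leftarrow u_A-tr,\qquad u_p\leftarrow u_p+t. \tag{2.2}$$

If a decreasing multiplier reaches zero before $s_p$ does, its constraint is dropped and (2.1) is recomputed. This is a *partial step*. When $s_p$ reaches zero, $p$ is added to $A$. This is a *full step*. On a feasible problem every major iteration ends in an S-pair [8, Theorems 1 and 2]. At every point of the path,

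$$x=Cu,\qquad u\ge0,\qquad s_i(x)\le0\ \text{ whenever }u_i>0. \tag{2.3}$$

The optimal solution and its multipliers also satisfy (2.3).

**Definition 1.** A *$\delta$-run* starts from $(0,\emptyset)$ and begins each major iteration with some $p$ such that $s_p(x)<-\delta$. It stops when no such $p$ exists.

**Definition 2.** A problem belongs to $\mathcal Q(D,\rho)$ if there is a point $\hat x$ with $|\hat x|\le D$ and $s_i(\hat x)\ge\rho$ for all $i$. We assume $0<\delta\le\rho\le D$ and put $\kappa=D^2/(\rho\delta)\ge1$.

For a linearly independent set $A$, let

$$\chi(A)=1/\sigma_{\min}(N_A)=\|R^{-1}\|_2,\qquad \chi(\emptyset)=0.$$

Let $Y_A$ be the $m\times m$ matrix containing $(N_A^TN_A)^{-1}$ in the rows and columns $A$, and zeros elsewhere. The symbol $\preceq$ denotes the semidefinite order.

**Properties.**

$$\chi(A)^2=\|Y_A\|_2\le\operatorname{tr}Y_A, \tag{2.4}$$
$$Y_B\preceq Y_A\quad\text{if }B\subseteq A, \tag{2.5}$$
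$$u=Y_Ab\quad\text{and}\quad|x|^2=b^TY_Ab\quad\text{at an S-pair}, \tag{2.6}$$
$$\chi(A)\ge|d|\quad\text{if }d\in\operatorname{range}N_A\text{ and }|N_A^Td|\le1. \tag{2.7}$$

Property (2.5) holds because $y^TY_Ay=\min\{|d|^2: n_i^Td=y_i,\ i\in A\}$. The others are immediate.

**Lemma 1.** *Consider a problem in $\mathcal Q(D,\rho)$, and let $U=D^2/(4\rho)=\kappa\delta/4$.*

(a) *If (2.3) holds, then $|x|\le D$ and $\|u\|_1\le U$.*

(b) *A major iteration that starts with $s_p(x)=-v$ increases $|x|^2$ by at least $v^2$.*

(c) *Suppose that $(x,A)$ is an S-pair violating constraint $p$, and that $(x',A\cup\{p\})$ is an S-pair whose active multipliers are all positive. Then adding $p$ takes a single full step to $x'$.*

**Proof.** Part (a) follows from

$$0\le\rho\|u\|_1\le u^T(s(\hat x)-s(x))=x^T(\hat x-x)\le|x|(D-|x|)\le D^2/4 .$$

Along (2.2) we have $ds_p=|z|^2dt\le du_p$, so $u_p\ge s_p+v$. Also $x^Tz=u_p|z|^2$. Hence

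$$d|x|^2=2u_p\,ds_p\ge2(s_p+v)\,ds_p,$$

and integration from $-v$ to $0$ gives (b).

In (c), $z\ne0$. The first step, continued until $s_p=0$, ends at $x'$ with the multipliers of $x'$. These are positive, so no decreasing multiplier vanishes on the way. ∎

Part (c) does not use the point $\hat x$.

## 3. Upper bounds

The following inequality says that the conditioning can deteriorate substantially only if the multipliers move far relative to the gain in the objective. It holds however many constraints are dropped.

**Theorem 1.** *Let $(x,A)$ and $(x',A')$ be S-pairs with multipliers $u$ and $u'$. If $A'\subseteq A\cup\{p\}$ and $|x'|>|x|$, then*

$$Y_{A'}\preceq Y_A+\frac{(u'-u)(u'-u)^T}{|x'|^2-|x|^2}. \tag{3.1}$$

**Proof.** Let $B=A\cap A'$ and $P=Y_A-Y_B\succeq0$. The set $A'$ has at most one element outside $B$. By the formula for the inverse of a bordered matrix, $Y_{A'}-Y_B=gg^T$ for some vector $g$. From (2.6),

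$$\Delta\equiv|x'|^2-|x|^2=(g^Tb)^2-b^TPb,\qquad h\equiv u'-u=(g^Tb)g-Pb .$$

For any $y$, the Cauchy–Schwarz inequality gives

$$(g^Tb)^2(g^Ty)^2=(y^TPb+y^Th)^2\le(b^TPb+\Delta)\Big(y^TPy+\frac{(y^Th)^2}{\Delta}\Big).$$

The first factor on the right equals $(g^Tb)^2>0$. Thus $gg^T\preceq P+hh^T/\Delta$, which is (3.1). ∎

This calculation is a form of Aczél's reversed Cauchy–Schwarz inequality, applied to $Y_{A'}-Y_A$.

**Theorem 2.** *Consider a $\delta$-run on a problem in $\mathcal Q(D,\rho)$.*

(a) *Every active set held during the first $T$ major iterations satisfies $\chi\le\kappa\sqrt{T/8}$.*

(b) *There are at most $D^2/\delta^2$ major iterations, and $\chi\le\kappa D/(\sqrt8\,\delta)$ throughout.*

(c) *Under the most violated rule there are at most $\kappa+1$ major iterations, and $\chi\le\frac12\kappa^{3/2}$ throughout.*

**Proof.** Multipliers are nonnegative, so Lemma 1(a) gives $|u'-u|^2\le2U^2$. By Lemma 1(b), the denominator in (3.1) exceeds $\delta^2$. Each major iteration therefore increases $\operatorname{tr}Y_A$ by at most $\kappa^2/8$. The sets held during partial steps are subsets of the preceding S-pair's set, so (2.4) and (2.5) give (a). Part (b) follows from (a) and Lemma 1(a),(b).

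For (c) we count iterations by the usual Frank–Wolfe argument [7]; see [3] for its use in Wolfe's method. Let $(x^*,u^*)$ be optimal. Let $x_j$ be the point after $j$ major iterations, and $v_j$ the largest violation there. Since $x_j$ solves a relaxation of the problem,

$$0\le g_j\equiv|x^*|^2-|x_j|^2\le2x^{*T}(x^*-x_j)=-2u^{*T}s(x_j)\le2Uv_j .$$

Lemma 1(b) gives $g_{j+1}\le g_j-g_j^2/(4U^2)$, whence $g_j\le4U^2/j$. At most $g_j/\delta^2\le\kappa^2/(4j)$ major iterations follow the $j$th. Taking $j=\lceil\kappa/2\rceil$ gives $T\le\kappa+1\le2\kappa$. Now apply (a). ∎

## 4. A problem with a forced solution path

Multiplying $b,D,\rho,\delta$ by a common factor changes neither $\kappa$ nor the active sets. In all the examples we therefore take $\delta=\frac14$.

We write the constraints as $\varphi_j\ge0$, with normals of length between $0.9$ and $3$. The actual problem is obtained by normalizing them. This does not affect the path once the entering constraint is chosen, and we quote multipliers for the unnormalized form. Call a constraint *eligible* if its normalized violation exceeds $\delta$. Then

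$$\varphi_j\le-1\ \Rightarrow\ j\text{ is eligible},\qquad \varphi_j\ge-0.15\ \Rightarrow\ j\text{ is not eligible}. \tag{4.1}$$

Let $\ell\ge4$, $k=2^\ell$, $1\le M\le k$ and $q=\ell+M$. For $x\in\mathbb R^q$, put $\varepsilon_2=x_2/\sqrt k-1$ and $\varepsilon_j=x_j-1$ for $j\ne2$. The *chain* consists of the constraints $\varphi_j(x)=n_j^Tx-b_j\ge0$, where

$$\begin{aligned}
\varphi_1&=\varepsilon_1,\\
\varphi_j&=\varepsilon_j-0.9\,\varepsilon_{j-1}, &&j=2,3,\\
\varphi_j&=\varepsilon_j-2\varepsilon_{j-1}+1.1\,\varepsilon_2, &&4\le j\le\ell,\\
\varphi_j&=\varepsilon_j-0.9\,\varepsilon_{j-1}+0.05(-1)^{j-\ell}\varepsilon_\ell, &&\ell<j\le q.
\end{aligned} \tag{4.2}$$

The normals form a nonsingular triangular matrix, and their lengths lie in $[0.9,2.3]$.

The doubling in the third line produces an inverse of norm about $k$. The last line multiplies this by about $\sqrt M$. Its alternating signs prevent a corresponding growth of the multipliers.

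For $0\le i\le q$, let $x^i$ be the point with $\varepsilon_j=0$ for $j\le i$ and $\varepsilon_j=-1$ for $j>i$. Thus $x^0=0$ and $|x^i|^2\le3k$.

**Lemma 2.** (a) *We have $\varphi_j(x^i)=0$ for $j\le i$, $\varphi_{i+1}(x^i)=-1$, and $\varphi_j(x^i)\ge-0.15$ for $j\ge i+2$. Moreover, $0.05\le b_j\le1$ for all $j$.*

(b) *Each $(x^i,\{1,\dots,i\})$ is an S-pair with positive active multipliers.*

(c) *There is a vector $d$ with $n_3^Td=1$, $n_j^Td=0$ for $j\ne3$, and $|d|\ge k\sqrt M/320$.*

(d) *Suppose that $x=\sum u_jn_j$ with $u\ge0$, and that $\varphi_j(x)\le\beta$ whenever $u_j>0$. Then $\|u\|_1\le E\max\{1+\beta,0\}$, where $E=1200k$.*

**Proof.** Part (a) follows by substitution. Note that $\varepsilon_j=\varepsilon_{j-1}=-1$ at $x^i$ when $j\ge i+2$, and that $b_j=-\varphi_j(0)$.

For (b), set $u_j=0$ for $j>i$. The equation $x^i=\sum u_jn_j$ consists of those of the following equations whose left side has index at most $i$:

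$$\begin{aligned}
u_j&=1+0.9u_{j+1}, &&j>\ell,\\
u_\ell&=1+0.9u_{\ell+1}+0.05(u_{\ell+1}-u_{\ell+2}+\cdots),\\
u_j&=1+2u_{j+1}, &&3\le j<\ell,\\
u_2&=k+0.9u_3-1.1(u_4+\dots+u_\ell),\\
u_1&=1+0.9u_2 .
\end{aligned}$$

The multipliers with $\ell<j\le i$ lie in $[1,10)$ and decrease with $j$. The alternating sum therefore lies in $[0,10]$, and $1\le u_\ell\le10.5$ if $\ell\le i$. The third line gives positivity for $3\le j\le\min\{i,\ell\}$, together with

$$u_4+\dots+u_\ell\le u_3\le11.5\cdot2^{\ell-3}<1.5k .$$

Hence $u_2\ge k-0.2u_3>0$ if $i\ge2$, and $u_1>0$ if $i\ge1$.

For (c), take $d_1=d_2=0$, $d_j=2^{j-3}$ for $3\le j\le\ell$, and

$$d_j=0.9d_{j-1}-0.05(-1)^{j-\ell}d_\ell\quad\text{for }j>\ell .$$

The inner products are as stated. For $j>\ell$ the recurrence implies $d_j^2+d_{j-1}^2\ge\frac12(0.05d_\ell)^2$. Summing over these $M$ indices gives $|d|\ge0.025\,d_\ell\sqrt M=k\sqrt M/320$.

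For (d), we have $|x|^2=\sum u_jn_j^Tx\le(1+\beta)\|u\|_1$. Since $n_j^Tx^q=b_j\ge0.05$, we also have $0.05\|u\|_1\le x^Tx^q\le\sqrt{3k}\,|x|$. Together these give $\|u\|_1^2\le1200k(1+\beta)\|u\|_1$. ∎

By (4.1) and Lemma 1(c), the chain has exactly one $\delta$-run, namely $x^0\to x^1\to\dots\to x^q$.

## 5. A lower bound for every selection rule

The chain suffices when $\rho$ is comparable to $\delta$. To obtain a large margin $\rho$ we add common variables to its constraints. Many constraints then become eligible at the start, and a rule may take them out of order. We therefore use two chains, coupled so that no rule can keep an early advantage in both.

From now on $c$ denotes a sufficiently small positive absolute constant, and we assume

$$4\delta\le\rho\le D/32,\qquad\kappa\ge5\cdot10^7. \tag{5.1}$$

No attempt is made to optimize the constants. With $\delta=\frac14$, put $W=D/4$ and $\gamma=3\rho/W$. Then

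$$\rho\ge1,\qquad W\ge8\rho,\qquad\gamma\le\tfrac38,\qquad\gamma W=3\rho,\qquad W/\gamma=\kappa/192. \tag{5.2}$$

**Theorem 3.** *Assume (5.1), and let $M$ be an integer with $1\le M\le\kappa/(6\cdot10^6)$. There is a problem in $\mathcal Q(D,\rho)$ with $n=m\le2M+2\log_2\kappa$ on which every $\delta$-run makes at least $M$ major iterations and ends with*

$$\chi\ge c\,\kappa\sqrt M .$$

*In particular, for the largest such $M$, every $\delta$-run makes $\Omega(\kappa)$ major iterations and reaches $\chi=\Omega(\kappa^{3/2})$.*

**Proof.** Let $k=2^\ell$ be the largest power of two not exceeding $\kappa/(3\cdot10^6)$. Then $\ell\ge4$ and $M\le k$. By (5.2),

$$12\gamma E\le W. \tag{5.3}$$

The variables are $w_1,w_2\in\mathbb R$ and $x^{(1)},x^{(2)}\in\mathbb R^q$. Define

$$\beta_1=\gamma[2(W-w_1)-(W-w_2)],\qquad\beta_2=\gamma[2(W-w_2)-(W-w_1)].$$

The constraints are two bounds and two shifted chains:

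$$w_\alpha\ge W,\qquad\varphi_j(x^{(\alpha)})\ge\beta_\alpha\qquad(\alpha=1,2;\ 1\le j\le q). \tag{5.4}$$

All normals have length in $[0.9,3]$. At $w_1=w_2=2W$, $x^{(1)}=x^{(2)}=x^q$, every unnormalized slack is at least $3\rho$. The squared norm of this point is at most $D^2/2+6k$, which is at most $D^2$ because $\kappa\le4D^2$. So the problem lies in $\mathcal Q(D,\rho)$.

Let $\mu_1,\mu_2$ be the multipliers of the bounds, and let $U_\alpha$ be the sum of the multipliers in chain $\alpha$. By (2.3) and Lemma 2(d), every point of every run satisfies

$$w_1=\mu_1+\gamma(2U_1-U_2),\qquad w_2=\mu_2+\gamma(2U_2-U_1), \tag{5.5}$$
$$U_\alpha\le E\max\{1+\beta_\alpha,0\}. \tag{5.6}$$

(i) *A run cannot stop with neither bound in the active set.* If it did, then $\mu_1=\mu_2=0$ and $w_1,w_2\ge W-\delta$. Solving (5.5) gives $\gamma U_\alpha\ge W-\delta\ge W/2$ for both $\alpha$. But $\beta_1+\beta_2\le2\gamma\delta$, so some $\beta_\alpha\le1$. For that $\alpha$, (5.6) and (5.3) give $\gamma U_\alpha\le W/6$, a contradiction.

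(ii) *At an S-pair with exactly one bound in the active set, the run does not stop, and one chain has no active constraint.* By symmetry assume $w_2=W$ and $\mu_1=0$. Put $\lambda=\gamma(W-w_1)$, so that $\beta_1=2\lambda$ and $\beta_2=-\lambda$.

If $\lambda\le1$, then $U_1\le3E$ and $w_1\le6\gamma E\le W/2$. This gives $\lambda\ge3\rho/2>1$, a contradiction. Hence $\lambda>1$. The first bound is then violated by $\lambda/\gamma>\delta$, so the run continues.

Furthermore, (5.6) gives $U_2=0$, so $x^{(2)}=0$. Since $\varphi_j(0)\ge-1>\beta_2$, every constraint of chain 2 holds strictly.

(iii) *Once both bounds are in the active set, neither is dropped.* While both are active, $\beta_1=\beta_2=0$. Thus $\mu_\alpha\ge W-2\gamma E>0$, during partial steps as well.

Every run is finite, so by (i) and (ii) it reaches an S-pair containing both bounds. Consider the first such pair. Its predecessor contained exactly one bound, and the constraint just added was the other bound. By (ii), one chain, say chain 2, still has no constraint in the active set.

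By (iii), the coordinate vectors of $w_1$ and $w_2$ are active normals from now on. For an entering constraint of either chain, (2.1) then gives the same $z$, and the same components of $r$ on that chain, as for the chain alone. The components of $r$ on the other chain are zero. The two chains therefore evolve independently.

By Lemma 2(a),(b), Lemma 1(c) and (4.1), chain 2 passes through $x^0,x^1,\dots,x^q$. The run cannot stop until all its $q\ge M$ constraints are active.

Place the vector $d$ of Lemma 2(c) in the coordinates of chain 2, with zeros elsewhere. It lies in the span of the final active normals. It is orthogonal to all but one of them, and its inner product with that one is at most $1$ after normalization. By (2.7), $\chi\ge k\sqrt M/320$. Since $k>\kappa/(6\cdot10^6)$, the theorem follows. ∎

Thus no selection rule improves the order of either bound in Theorem 2(c).

The example also shows that Theorem 2(a) is sharp for short runs. Until both bounds have been added, and as long as no chain constraint has entered, the normalized chain violations are at most $(1+6\rho)/0.9<W$. The most violated rule therefore adds the two bounds first and finishes after $T=2q+2$ major iterations. For $M\ge\ell$ this gives $\chi=\Omega(\kappa\sqrt T)$.

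## 6. Lower bounds for other selection rules

In this section $k=2^\ell$ is the largest power of two not exceeding $\kappa/768$. By (5.1) and (5.2),

$$4\gamma k\le W,\qquad D/12<k\le D^2/192. \tag{6.1}$$

Both examples have variables $w,x_1,\dots,x_\ell$, among others. With $\varepsilon_j=x_j-1$, both begin with the constraints

$$\varphi_0=w-W,\qquad\varphi_1=\varepsilon_1+\gamma\varphi_0,\qquad\varphi_j=\varepsilon_j-2\varepsilon_{j-1}+\gamma\varphi_0\quad(2\le j\le\ell). \tag{6.2}$$

**Theorem 4.** *Assume (5.1). There is a problem in $\mathcal Q(D,\rho)$, with $O(D^2/\delta^2)$ variables and constraints, on which the $\delta$-run that always adds the eligible constraint of lowest index reaches $\chi\ge c\,\kappa D/\delta$.*

**Proof.** Let $M=\lfloor D^2/144\rfloor$, so that $7\le M\le k^2$. For $\ell<j\le\ell+M$, append a variable $x_j$, with $\varepsilon_j=x_j-1$, and the constraint

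$$\varphi_j=\varepsilon_j+k^{-1}(\varepsilon_{\ell+1}+\dots+\varepsilon_{j-1})+\tfrac12(-1)^j\varepsilon_\ell+\gamma\varphi_0\ge0. \tag{6.3}$$

The normals have length in $[1,3]$. The point with $w=2W$ and all $x_j=1$ shows that the problem lies in $\mathcal Q(D,\rho)$.

The run first adds constraint $0$. Consider next the point with $w=W$, $x_1=\dots=x_i=1$ and all other variables zero. There $\varphi_0=\dots=\varphi_i=0$ and $\varphi_{i+1}=-1$. We check that the multipliers of $\{0,\dots,i\}$ are positive.

For $\ell<j\le i$ they satisfy $u_j+k^{-1}(u_{j+1}+\dots+u_i)=1$. Hence $u_j=(1-1/k)^{i-j}$. These numbers have sum at most $k$, and their alternating sum is at most $1$ in modulus. So $\frac12\le u_\ell\le\frac32$ if $\ell\le i$. For $1\le j<\ell$ with $j\le i$ we have $u_j=1+2u_{j+1}$. It follows that $u_1+\dots+u_\ell\le2.5k$ and

$$u_0=W-\gamma(u_1+\dots+u_i)\ge W-3.5\gamma k>0 .$$

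By Lemma 1(c), the run adds all the constraints in order and drops none.

Let $d$ have inner product $1$ with the normal of $\varphi_1$ and $0$ with all other normals. Then its $w$-component is zero and $d_\ell=k/2$. Subtracting consecutive equations from (6.3) gives

$$|d_j-(1-1/k)d_{j-1}|=k/2\qquad(\ell+2\le j\le\ell+M).$$

Thus $d_j^2+d_{j-1}^2\ge k^2/8$ for these $j$, and $|d|\ge k\sqrt{M-1}/4$. Now use (2.7) and $k>\kappa/1536$. ∎

This matches Theorem 2(b). On the same problem, Theorem 2(c) shows that the most violated rule is better by a factor of order at least $\sqrt{\rho/\delta}$.

The examples so far have $\chi$ of order $\kappa\sqrt n$. One might hope to replace $T$ by $n$ in Theorem 2(a). The next example shows that no polynomial in $n$ will do for arbitrary rules, because dropping constraints allows the same variables to be used again.

**Theorem 5.** *Assume (5.1) and $\rho\ge4\delta\log_2\kappa$. There is a problem in $\mathcal Q(D,\rho)$, with $n\le3\log_2\kappa$ and $m=O(\kappa)$, on which some $\delta$-run reaches $\chi\ge c\,\kappa^{3/2}/\sqrt{\log\kappa}$.*

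**Proof.** Append variables $\zeta\in\mathbb R^{2\ell+1}$ to (6.2), and let $\lambda>1$ be close to $1$. We construct the run and the remaining constraints together. A constraint of *level $j$* and *sign* $\pm$ has the form

$$g^T\zeta-b_j\pm\tfrac12\varepsilon_\ell+\gamma\varphi_0\ge0,\qquad|g|^2=(j+1)2^{-j},\quad b_j=(j+1)\lambda^j. \tag{6.4}$$

Its normal has length at most $3$, so a violation of $1$ or more makes it eligible.

The run first adds (6.2), as in Theorem 4. We verify below that these constraints stay active. They fix $w$ and $x$, so the further steps are determined by the vectors $g$. At each S-pair the active vectors $g$ will be mutually orthogonal. An active constraint of level $j$ then has multiplier $\mu_j=b_j/|g|^2=(2\lambda)^j$.

We use two operations. In each, $e$ is a unit vector orthogonal to all active vectors $g$.

*Insertion.* Add a constraint of level $0$ with $g=e$. It is violated by $1$ and enters in one full step.

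*Merging.* Suppose that two active constraints have the same sign, the same level $j-1$, and vectors $g',g''$. Add the constraint of that sign and level $j$ with

$$g=\tfrac12(g'+g'')+2^{-j/2}e .$$

This $g$ has the length required in (6.4), and the violation is $b_j-b_{j-1}>\lambda^{j-1}\ge1$. Both old multipliers decrease at rate $\frac12$ and vanish at $t=2\mu_{j-1}$. The slack has then risen by only $\lambda^{j-1}$, so one old constraint is dropped. The other still has $r$-component $\frac12$ and is dropped after a step of length zero. A full step then raises the new multiplier from $2\mu_{j-1}$ to $\mu_j$. Orthogonality is preserved.

Make $k/2$ insertions with alternating signs, and after each one merge as long as possible. At most $\ell$ constraints of each sign are ever active, so $e$ always exists. At the end there is one constraint of each sign, of level $\ell-2$, with vectors $g_+$ and $g_-$.

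Let $S$ be the signed sum of the multipliers of the constraints (6.4), including the entering one. Insertions change $S$ alternately by $+1$ and $-1$. A merge changes it only in its last step, by $\pm(\mu_j-2\mu_{j-1})$, which tends to zero as $\lambda\to1$. For $\lambda$ close enough to $1$, we therefore have $|S|\le\frac32$ along the whole path, and the unsigned sum is at most $k$. Hence

$$u_\ell=1-S/2\in[\tfrac14,\tfrac74],\qquad u_j=1+2u_{j+1}\ \ (1\le j<\ell),\qquad u_0\ge W-3.75\gamma k>0 .$$

So no constraint of (6.2) is dropped.

The problem consists of all constraints used. We may assume $b_j\le\ell\le\rho$ for them. The point $w=3W$, $x=(1,\dots,1)$, $\zeta=0$ then shows that the problem lies in $\mathcal Q(D,\rho)$. Also $n=3\ell+2\le3\log_2\kappa$.

Finally, apply (2.7) to the vector with $w$-component $0$, $x$-components $2^{j-1}$, and $\zeta$-component $\frac k4(g_--g_+)/|g_+|^2$. This gives

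$$\chi\ge\frac{k}{4|g_+|}=\frac{k^{3/2}}{8\sqrt{\ell-1}} .$$

The run may now be completed in any way. ∎

## 7. Relationship to primal methods

The standard primal method [6] moves toward the minimizer on the manifold of its active set and adds a blocking constraint. It drops constraints only on reaching that minimizer. In the spirit of Harris [9], we allow it a tolerance. It may end a step at any point of the segment at which no constraint is violated by more than $\delta$, provided that this point is the minimizer or lies on the constraint to be added.

**Theorem 6.** *Assume (5.1) with $\rho=D/32$. There are a problem in $\mathcal Q(D,\rho)$ and a strictly feasible starting point of norm at most $D$ from which every run of this primal method reaches $\chi\ge2^{\lfloor\sqrt\kappa/64\rfloor-2}$.*

**Proof.** Here $\gamma=\frac38$. Let $\ell=\lfloor\sqrt\kappa/64\rfloor$, so that $8\ell^2\le W$. For $1\le j\le\ell$ put

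$$\omega_j=W+8(\ell+1-j),\qquad\psi_j=x_j+\gamma(w-\omega_j),\qquad\varphi_j=\psi_j+2\psi_{j-1},$$

with $\psi_0=0$. The normals have length in $[1,3]$. Start at $w=3W$, $x=0$, where every normalized slack is at least $\rho$.

Suppose that the active set is $\{1,\dots,i\}$ with $i<\ell$, and that the current point has $w>\omega_{i+1}$ and lies on the line

$$\psi_1=\dots=\psi_i=0,\qquad x_{i+1}=\dots=x_\ell=0 .$$

This line contains the minimizer on the manifold. The derivative of $f$ along it at $w=W$ is at least $W-8\gamma^2\ell^2>0$, so the minimizer has $w<W$.

On the line, $\varphi_{i+1}=\gamma(w-\omega_{i+1})$. A later constraint can vanish only where $w\le\omega_{i+1}-\frac83$. At such points, and at the minimizer, $\varphi_{i+1}\le-1$. The method must therefore add constraint $i+1$ at $w=\omega_{i+1}$. By induction all $\ell$ constraints become active.

The identity $\sum_j(-\frac12)^{j-1}\varphi_j=(-\frac12)^{\ell-1}\psi_\ell$ now gives $\sigma_{\min}\le2^{1-\ell}\sqrt{1+\gamma^2}\le2^{2-\ell}$. ∎

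The bidiagonal growth used here is classical. Theorem 1 explains why the dual method cannot sustain it: the multipliers would have to grow as well, and Lemma 1(a) prevents this.

## 8. Observations

The ill-conditioning need not come from the optimal active set. Take the chain (4.2) with $M=k$. Append $J=12000k$ variables with constraints $\zeta_i\ge0.1$, put $\eta=(20/J)\sum\zeta_i$, and replace each $\varphi_j$ by $\varphi_j+b_j\eta$. The solution is $x=0$, $\zeta_i=0.1$. Only the new bounds are active there, so $\chi=1$. The point $x=0$, $\zeta_i=4$ gives $\rho=1$ and $\kappa=O(k)$.

The S-pair for $\{1,\dots,i\}$ now has $\zeta\ge0$ and $x=\tau x^i$, where $\tau=(1+|x^i|^2/(30k))^{-1}\ge\frac{10}{11}$. The chain's slacks and multipliers are multiplied by $\tau$, so the only $\delta$-run is still the old one. The unnormalized Gram matrix $N^TN$ of the chain increases by $bb^T/(30k)\preceq0.1N^TN$, because $b=N^Tx^q$. The run therefore still reaches $\chi=\Omega(\kappa^{3/2})$. With tolerance zero, the most violated rule passes through this same set on its way to the perfectly conditioned solution.

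Some assumption such as a margin $\rho$ is needed in Theorem 2. Without $w$ and $\varphi_0$, the constraints (6.2) have a solution of norm $\sqrt\ell$, and the lowest index rule reaches $\chi\ge2^{\ell-1}$.

Our results describe the matrices met in exact arithmetic and are not a rounding error analysis. Theorem 3 covers randomized rules and rules with unlimited computing power. It does not cover rules that add constraints already satisfied to within the tolerance, or methods that perturb the problem or make extra deletions. Its full bound uses order $\kappa$ variables. Theorem 5 nearly attains that bound with $O(\log\kappa)$ variables, but only for one path. We do not know whether every path can be forced to do so with so few variables.
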